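# Nonbinary Codes of Variable Degree Two for Discrete Integration, and the Limits of Average Universality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing-based algorithms estimate a sum over $\{0,1\}^n$ by optimizing under random constraints. Asteris and Dimakis showed that parities on $O(\log n)$ variables give Average Universal (AU) hashing of sets of size $2^{\alpha n}$. Each variable then occurs in $\Theta(\log n)$ constraints on average. Their argument passes from the distance distribution of a code ensemble to AU hashing, and from there to counting. We ask how few occurrences per variable are needed if the constraints stay short but may take values in a larger alphabet.**

We show that two occurrences suffice for counting, at every set size. For sets of size $2^{\alpha n}$, the constraints are equations on $O(\log n)$ variables over fields of polynomial size, and one occurrence fails even with constraints on $n/2$ variables. We then determine how far the AU approach can go with constraints on $o(n)$ variables. Let $H_2$ and $H_\infty$ be the collision entropy and the min-entropy of a bit with Shannon entropy $\alpha$. AU hashing with $\ell$ occurrences per variable is possible if $\ell>\alpha/H_2$. If $\ell<\alpha/H_2$, it fails by an exponential factor for every family, linear or not. For equations with uniformly random coefficients, the distance distribution criterion has the corresponding threshold $\alpha/H_\infty$. Both thresholds are unbounded as $\alpha\to0$.

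## I. Introduction

Many inference problems require the sum of a nonnegative function over all assignments to $n$ boolean variables. Exact evaluation is #P-hard. Ermon *et al.* [2] obtain a constant factor approximation by repeatedly maximizing the function over one bucket of a random hash function. The bucket is given to a solver as a system of constraints, and one would like this system to be as sparse as possible.

The usual analysis bounds the second moment of the number of points in a bucket. The property it needs was isolated in [3] under the name Average Universal (AU) hashing. Asteris and Dimakis [1] gave a criterion for a weak form of this property in terms of the average distance distribution of a code ensemble. They used it to prove that parities of logarithmic length suffice when their number is $m=\Theta(n)$. A similar bound was found independently in [4], and the analysis was sharpened in [5] using isoperimetric inequalities. Binary LDPC ensembles with constant variable degree were proposed in [7], [8]. The guarantee in [8] requires a number of oracle calls that grows with the second moment.

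For binary constraints, the order of these bounds cannot be improved. Bogdanov and Guo [6] showed that $O(n\log m\log(2n/m))$ dependencies between input and output bits suffice to spread every large set evenly over the buckets. They also showed that this many are necessary when $n^{0.99}\le m\le n/6$. In that range, the Tanner graph of a binary system has $\Omega(n\log n)$ edges.

Constraints need not be binary, and congruences have been used for counting in [9]. A constraint on $O(\log n)$ variables is a single factor with a table of polynomial size, whatever its alphabet. We study how sparse the Tanner graph can be with such constraints, and whether the method of [1] can detect the answer.

**Our Contributions** Our first contribution is a construction in which each variable occurs in at most two constraints. We partition the variables at random twice and impose one random equation on each block. For every $m$, and up to a prescribed additive error, this hash function obeys the same leftover hash bound as dense parities (Thm. 1). Its Tanner graph has at most $2n$ edges. In the range covered by [6], its constraints are as short as possible up to a constant factor. For $m=\lfloor\alpha n\rfloor$, one occurrence per variable is not enough unless some constraint reads more than half of the variables (Thm. 2).

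Our second contribution is the exact threshold on the variable degree for AU hashing (Thm. 3) and for the criterion of [1] (Thm. 4). Fix $\alpha\in(0,1)$, let $H$ be the binary entropy function, and let $\delta\in(0,1/2)$ satisfy $H(\delta)=\alpha$. Put

$$H_2\triangleq-\log\big(\delta^2+(1-\delta)^2\big),\qquad H_\infty\triangleq-\log(1-\delta).$$

For $m=\lfloor\alpha n\rfloor$ and constraints on $o(n)$ variables, the least possible variable degree is as follows.

| Requirement | Least variable degree | $\alpha=0.9$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|---|
| Balanced buckets (enough for counting) | $2$ | 2 | 2 | 2 | 2 |
| Average Universality | $\lfloor\alpha/H_2\rfloor+1$ | 2 | 2 | 3 | 5 |
| Criterion of [1] | $\lfloor\alpha/H_\infty\rfloor+1$ | 2 | 3 | 6 | 9 |

The first two rows allow arbitrary nonlinear constraints. The last row is for equations with uniformly random coefficients. The last two rows assume that the ratio is not an integer; we do not settle that boundary case. Thus both implications used in [1] lose something. At small $\alpha$, our construction counts correctly although every family with the same sparsity is exponentially far from AU.

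The ensemble we use is Gallager's [10] with larger local codes. Distance distributions of such ensembles were computed by Barg, Mazumdar and Zémor [11], and the positive half of Thm. 4 is essentially their condition for attaining the Gilbert–Varshamov bound. The proof of Thm. 1 draws on the entropy sampling idea of Nisan and Zuckerman [12], the distributed leftover hash lemma [13], and the subset condition of two-choice load balancing [14]. The positive half of Thm. 3 uses an isoperimetric inequality of Kirshner and Samorodnitsky [15].

## II. Preliminaries

Throughout, $\log$ has base two and $D(\cdot\|\cdot)$ is the binary relative entropy. For numbers $c_j$ and $I\subseteq[n]$, we write $c(I)=\sum_{j\in I}c_j$.

A hash function $h:\{0,1\}^n\to\{0,1\}^m$ is given as a list of *constraints*. Constraint $v$ is an arbitrary function of the variables in a set $I_v\subseteq[n]$. It outputs $m_v\ge1$ bits, and $\sum_v m_v=m$. We call $|I_v|$ its *arity* and $m_v$ its *width*. The *variable degree* is the largest number of sets $I_v$ that contain one variable. For a set $U$ of constraints, let

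$$I_U=\bigcup_{v\in U}I_v,\qquad m_U=\sum_{v\in U}m_v.$$

A *family* is a distribution over such functions. Bounds on its arity, width or variable degree apply to every member.

Counting algorithms test whether a set $S$ meets the bucket $h^{-1}(\mathbf y)$, where $\mathbf y$ is uniform and independent of $h$. This happens with probability at most $|S|/2^m$. The next property ensures that large sets are usually hit.

**Def. 1 (Balanced Hashing).** *A family is $\eta$-balanced if, for every $S\subseteq\{0,1\}^n$ with $|S|\ge2^m$ and $X$ uniform on $S$,*

$$\mathbb E_h\, d_{\mathrm{TV}}\big(h(X),\mathrm{Unif}\big)\le\tfrac12\sqrt{2^m/|S|}+\eta.$$

Dense random parities are $0$-balanced by the leftover hash lemma [16]. The argument of [2] gives the following.

**Proposition II.1.** *Suppose a $\frac18$-balanced family is given for each $m\le n-4$. For any $\phi:\{0,1\}^n\to\mathbb R_{\ge0}$, maximizing $\phi$ over $O(n\log n)$ buckets yields an estimate of $\sum_{\mathbf x}\phi(\mathbf x)$ that is within a factor $31$ with probability at least $1-1/n$.*

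*Proof.* See Appendix A-A. □

**Def. 2 (AU Hashing [3], [1]).** *Let $q\ge2$. A family is $(\epsilon,q)$-AU if each $h(\mathbf x)$ is uniform and, for all $\mathbf y,\mathbf y'$ and all $S$ of size $q$,*

$$\sum_{\mathbf x\ne\mathbf x'\in S}\mathbb P\big(h(\mathbf x)=\mathbf y,\ h(\mathbf x')=\mathbf y'\big)\le q(q-1)\,\epsilon/2^m.$$

*It is Weak AU (WAU) if the inequality is required only for $\mathbf y=\mathbf y'$.*

A family has *uniform coefficients* if its constraints are

$$h_v(\mathbf x)=b_v+\sum_{j\in I_v}a_{vj}x_j\in\mathbb F_{2^{m_v}},$$

where all $a_{vj}$ and $b_v$ are independent and uniform given the sets and widths. The Bernoulli$(p)$ ensemble of [1] is of this kind: take width one and put each variable in $I_v$ with probability $2p$.

In binary coordinates, such a family has the form $h(\mathbf x)=\mathbf{Ax}+\mathbf b$. Let $U(\boldsymbol\tau)$ be the set of constraints $v$ such that $\boldsymbol\tau$ vanishes on $I_v$. Given the sets and widths, $\mathbf A\boldsymbol\tau$ is uniform on a subspace, and for all $\mathbf z$,

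$$\mathbb P(\mathbf A\boldsymbol\tau=\mathbf z)\le\mathbb P(\mathbf A\boldsymbol\tau=\mathbf 0)=2^{m_{U(\boldsymbol\tau)}-m}.\tag{1}$$

**Def. 3 (Layered Ensemble).** *The ensemble $\mathcal L(\ell,g)$ has $\ell$ independent layers. Each layer is a uniformly random ordered partition of $[n]$ into $g$ blocks of fixed sizes $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$. Every block carries one constraint with uniform coefficients. The widths are fixed, sum to $m$, and equal $\lfloor t\rfloor$ or $\lceil t\rceil$, where $t=m/(\ell g)$.*

## III. Hashing with Two Constraints per Variable

**Theorem 1.** *Let $1\le m\le n$ and $\eta\in(0,1)$, and put*

$$L=\log(256n/m),\qquad t_0=250\,L\ln(4m/\eta).$$

*If $1\le g\le m/(2t_0)$, then $\mathcal L(2,g)$ is $\eta$-balanced. Consequently, for every $m$ there is an $\eta$-balanced family with variable degree at most two, width at most $\lceil2t_0\rceil$, and arity at most $\lceil4t_0n/m\rceil$.*

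For the last sentence, take $g=\lfloor m/(2t_0)\rfloor$ if $m\ge2t_0$. Otherwise, take a single constraint on all variables, which is a dense hash.

For $m=\Theta(n)$ and $\eta\ge1/n$, the arity is $O(\log n)$ and the fields have polynomial size. The number of dependencies between input and output bits is at most $m$ times the arity, and at most $2n$ times the width. Hence, by [6, Thm. 2], both the arity and the width are optimal up to constant factors when $\eta=1/8$ and $n^{0.99}\le m\le n/6$. The variable degree cannot be lowered either.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and let $m=\lfloor\alpha n\rfloor$. Consider any family with variable degree at most one and arity at most $n/2$. For large $n$ and every integer $0\le c\le\sqrt n$, some subcube of size $2^{m+c}$ meets a random bucket with probability $O_\alpha\big((c+1)/\sqrt n\big)$.*

*Proof.* See Appendix A-B. □

Such a family therefore usually misses a set that is $2^{\Omega(\sqrt n)}$ times larger than the number of buckets.

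We now prove Theorem 1. Fix $S$ with $|S|=2^k$, where $k\ge m$ is real, and let $X$ be uniform on $S$. For $\mathbf x\in S$, define the information carried by coordinate $j$ as

$$\lambda_j=\lambda_j(\mathbf x)\triangleq-\log\mathbb P(X_j=x_j\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}).$$

These numbers are nonnegative and sum to $k$. We will show that, typically, every nonempty proper subset of the constraints reads more information than it outputs. We then discard the atypical points and bound collisions among the rest.

Call $U$ *proper* if $0<|U|<2g$, and put $s(U)=\min\{|U|,2g-|U|\}$. Since $t=m/(2g)\ge t_0$,

$$\zeta\triangleq m\,e^{-t/(125L)}\le\eta^2/16.$$

At most $2m^s$ sets have $s(U)=s$, so

$$\sum_{U\text{ proper}}2^{-s(U)t/10}\le\sum_{U\text{ proper}}e^{-s(U)t/(125L)}\le2\sum_{s\ge1}\zeta^s\le4\zeta.\tag{2}$$

Also $t\ge2000$ and $n/g\ge2t$. In particular, every block size is within one percent of $n/g$.

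**Lemma III.1.** *Let $I\subseteq[n]$ be fixed, let $\mathbf x$ be uniform on $S$, and put $e_j=\max\{\lambda_j-L,0\}$. Then*

$$\mathbb E_{\mathbf x}\big[\mathbb P(X_I=\mathbf x_I)\,2^{\lambda(I)}\big]\le1,\qquad \mathbb E_{\mathbf x}\,2^{e(I)/2}\le\exp\big(|I|\,2^{-L}\big).$$

*Proof.* See Appendix A-C. □

**Lemma III.2.** *With probability at least $1-5\zeta$ over a uniform $\mathbf x\in S$ and the two partitions, every proper $U$ satisfies*

$$\lambda(I_U)\ge m_U+s(U)\,t/5.$$

*Proof.* Every block $I$ has $|I|2^{-L}\le2.02t/256\le t/125$. By Lemma III.1 and Markov's inequality,

$$\mathbb P\big(e(I)>t/20\big)\le2^{-t/40}e^{t/125}\le e^{-t/125}.$$

Let $\mathcal E$ be the event that $e(I)\le t/20$ for all blocks $I$ of the first layer. It fails with probability at most $\zeta$, and it implies $e([n])\le m/40$.

Now fix any $\mathbf x$ with $e([n])\le m/40$. This condition does not involve the partitions, which remain uniform. Put

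$$a_j=(m/k)\lambda_j,\qquad c_j=\min\{a_j,L\}.$$

Then $c_j\le a_j\le\lambda_j$ and $a_j-c_j\le e_j$. Hence $a([n])=m$ and $0.975m\le c([n])\le m$.

Fix a proper $U$. Write $s=s(U)$ and $u=s/(2g)\le1/2$, so that $um=st$. Let $J_i$ be the union of the blocks of layer $i$ that are not in $U$, and let $p_i=|J_i|/n$. The variables not read by $U$ form the set $J=J_1\cap J_2$. The sets $J_1,J_2$ are independent and uniform among sets of their sizes. Therefore $\mathbb P(T\subseteq J)\le p^{|T|}$ for every $T$, where $p=p_1p_2$, and Lemma B.1 applies.

*Case I: $|U|=s$.* Here $(p_1+p_2)/2\le1-0.99u$, so

$$1-p\ge1-(1-0.99u)^2\ge1.48u.$$

It follows that $(1-p)\,c([n])\ge1.4st$. Lemma B.1 gives

$$\mathbb P\big(c(I_U)\le1.25st\big)\le\exp\Big(-\frac{0.15^2\,st}{2.8L}\Big)\le e^{-st/(125L)}.$$

Outside this event, $\lambda(I_U)\ge t|U|+st/4$.

*Case II: $|U|=2g-s>g$.* Here $p\le(1.01u)^2$, so $p\,c([n])\le0.52st$. Lemma B.1 gives

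$$\mathbb P\big(c(J)\ge0.7st\big)\le\exp\Big(-\frac{0.18^2\,st}{1.4L}\Big)\le e^{-st/(125L)}.$$

The set $J$ lies in at most $s$ blocks of the first layer, so $\mathcal E$ implies $e(J)\le st/20$. On $\mathcal E$ and outside the displayed event,

$$\lambda(I_U)\ge m-a(J)\ge m-0.75st=t|U|+st/4.$$

Finally, the numbers $m_v-t$ sum to zero and have absolute value at most one. Thus $m_U\le t|U|+s$ in both cases. Since $t/4-1\ge t/5$, a union bound using (2) completes the proof. □

*Discarding atypical points:* Given the partitions, call $\mathbf x\in S$ *good* if

$$\mathbb P\big(X_{I_U}=\mathbf x_{I_U}\big)\le2^{-m_U-s(U)t/10}\quad\text{for all proper }U.\tag{3}$$

By Lemma III.1 and Markov's inequality, the left side exceeds $2^{-\lambda(I_U)+s(U)t/10}$ for at most a fraction $2^{-s(U)t/10}$ of the points. Together with (2) and Lemma III.2, this shows that the fraction $\gamma$ of good points satisfies $\mathbb E(1-\gamma)\le9\zeta$.

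*Collisions among good points:* Fix the partitions, and let

$$\nu(\mathbf y)=\mathbb P_X\big(X\text{ is good},\ h(X)=\mathbf y\big).$$

Averaging over the coefficients with (1) gives

$$2^m\,\mathbb E\|\nu\|_2^2=\frac1{|S|^2}\sum_{\mathbf x,\mathbf x'\text{ good}}2^{m_{U(\mathbf x-\mathbf x')}}.$$

Group the pairs by $U=U(\mathbf x-\mathbf x')$. The empty set contributes at most $\gamma^2$. The full set forces $\mathbf x=\mathbf x'$ and contributes at most $2^m/|S|$. By (3), a proper $U$ contributes at most $2^{-s(U)t/10}$. Subtracting $\gamma^2$ and using (2), we get

$$2^m\,\mathbb E\|\nu-\gamma\,\mathrm{Unif}\|_2^2\le2^m/|S|+4\zeta.$$

The distance of $h(X)$ from uniform is at most $\frac12\|\nu-\gamma\,\mathrm{Unif}\|_1+(1-\gamma)$. By Cauchy–Schwarz and averaging over the partitions,

$$\mathbb E\,d_{\mathrm{TV}}\big(h(X),\mathrm{Unif}\big)\le\tfrac12\sqrt{2^m/|S|}+\sqrt\zeta+9\zeta.$$

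Since $\sqrt\zeta+9\zeta\le\eta$, Theorem 1 follows.

The coefficients entered only through the collision probability of each pair of points. The same proof therefore applies to congruences modulo $2^{m_v}$ with uniform coefficients.

## IV. Average Universality and Variable Degree

From now on, $\alpha\in(0,1)$ and the integer $\ell\ge1$ are fixed and $m=\lfloor\alpha n\rfloor$, except in Prop. IV.1 and the general inequality (4).

**Theorem 3.**

1) *If $\ell>\alpha/H_2$, there is a constant $C$ such that $\mathcal L(\ell,\lfloor n/(C\log n)\rfloor)$ is $(\epsilon,2^m)$-AU with $\epsilon=(1+o(1))2^{-m}$.*

2) *If $\ell<\alpha/H_2$, there is $\kappa>0$ such that, for large $n$, no family with variable degree at most $\ell$ and arity at most $\kappa n$ is $(2^{-m+\kappa n},q)$-WAU for any $q\le2^{m+\kappa n}$.*

For smaller sets, the gap from Thm. 1 grows with $n$.

**Proposition IV.1.** *Let $n\ge4m$ and $q\le4^m$. If a family with variable degree at most $\ell$ and arity at most $n/8$ is $(K2^{-m},q)$-WAU, then*

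$$\frac m{4\ell}\le\frac{8m}{\log(n/m)}+4+\log(K+1).$$

*In particular, $\ell=\Omega(\log n)$ when $K$ is constant and $\log n\le m\le n^{0.99}$.*

We prove the two lower bounds first.

*A set of constraints with many output bits:* Let $h$ have variable degree at most $\ell$ and arity at most $d$. Let $N$ be an integer with $d\le N\le n$. Order the constraints by decreasing $m_v/|I_v|$, with empty sets first. Let $U$ be the longest prefix with $\sum_{v\in U}|I_v|\le N$. Either $U$ contains all constraints, or this sum exceeds $N-d$. Since $\sum_v|I_v|\le\ell n$, in both cases

$$m_U\ge\frac{m(N-d)}{\ell n}.$$

Choose $I\supseteq I_U$ with $|I|=N$.

Let $S$ be a Hamming sphere centered at $\mathbf 0$ with $|S|\ge q$, and let $X,X'$ be independent and uniform on $S$. By symmetry, $\pi_N\triangleq\mathbb P(X_I=X'_I)$ does not depend on the choice of $I$. Let $h_U$ denote the output of the constraints in $U$. For each fixed $h$, Cauchy–Schwarz over the other $m-m_U$ output bits gives

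$$2^m\,\mathbb P\big(h(X)=h(X')\big)\ge2^{m_U}\,\mathbb P\big(h_U(X)=h_U(X')\big)\ge2^{m_U}\pi_N.$$

For an $(\epsilon,q)$-WAU family, sum Def. 2 over $\mathbf y$ and average over the $q$-subsets of $S$. This bounds the mean collision probability by $\epsilon+1/|S|$. Therefore

$$2^m\big(\epsilon+1/|S|\big)\ge2^{m(N-d)/(\ell n)}\,\pi_N.\tag{4}$$

*Proof of Thm. 3, part 2.* Choose $\xi>0$ so small that $\delta+3\xi<1/2$ and

$$G\triangleq-\log\big(\delta^2+(1-\delta-3\xi)^2\big)<\alpha/\ell.$$

Take $N=\lfloor\xi n\rfloor$ and the sphere of radius $\lceil(\delta+\xi)n\rceil$. Reveal the coordinates of $X_I$ one at a time. For large $n$, given any earlier values, the next one equals $1$ with probability at least $\delta$ and equals $0$ with probability at least $1-\delta-3\xi$. Hence $\pi_N\ge2^{-GN}$.

Now choose $\kappa\in(0,\xi)$ with

$$\kappa<H(\delta+\xi)-\alpha,\qquad(\xi-\kappa)\alpha/\ell-\xi G>2\kappa.\tag{5}$$

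For large $n$, the first inequality gives $|S|\ge2^{m+\kappa n}\ge q$. With $d=\kappa n$, the second makes the right side of (4) at least $2^{2\kappa n}$. The left side is at most $2^{\kappa n}+1$, a contradiction. □

*Proof of Prop. IV.1.* Take $d=n/8$, $N=\lfloor n/2\rfloor$, and the sphere of radius $w=\lceil2m/\log(n/m)\rceil\le m$. Then $N-d\ge n/4$ and $|S|\ge(n/m)^w\ge4^m$. Also

$$\mathbb P(X_I=\mathbf 0)\ge\Big(\frac{n-N-w}n\Big)^w\ge4^{-w},$$

so $\pi_N\ge16^{-w}$. Thus (4) gives $K+1\ge2^{m/(4\ell)-4w}$, which implies the claim. □

*The matching upper bound:* For the layered ensemble, $r(w)\triangleq\mathbb P(\mathbf A\boldsymbol\tau=\mathbf 0)$ depends only on the weight $w$ of $\boldsymbol\tau$. Put

$$\beta=\alpha/\ell,\qquad\omega_1=1-2^{-\beta},\qquad\omega_0=2\delta(1-\delta).$$

The hypothesis $\ell>\alpha/H_2$ says exactly that $\omega_1<\omega_0$. It also forces $\ell\ge2$, because $H_2<\alpha$.

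**Lemma IV.2.** *Let $\ell\ge2$ and fix $\omega_2\in(\omega_1,1)$. If $C$ is a large enough constant and $g=\lfloor n/(C\log n)\rfloor$, then $\mathcal L(\ell,g)$ satisfies the following, uniformly in $w$:*

1) $\sum_{1\le w\le\beta^2n/100}\binom nw r(w)=o(1)$.

2) $r(w)\le2^{-m+\ell nD(w/n\|\omega_1)+o(n)}$ *for all $w$.*

3) $r(w)\le(1+o(1))2^{-m}$ *for $w\ge\omega_2n$.*

*Proof.* See Appendix A-D. □

Let $N_w$ be the number of ordered pairs of points of $S$ at distance $w$. We use the following published bound, and need it only up to a factor $2^{o(n)}$.

**Lemma IV.3 (Kirshner and Samorodnitsky [15]).** *If $S\subseteq\{0,1\}^n$, $|S|\le2^{nH(\delta)}$ and $1\le w\le\omega_0n$, then $N_w\le|S|\,2^{n\Psi(w/n)}$, where*

$$\Psi(\omega)=\delta H\Big(\frac\omega{2\delta}\Big)+(1-\delta)H\Big(\frac\omega{2(1-\delta)}\Big).$$

The lower bound in Thm. 3 used only a small fraction of the constraints. The next lemma shows that no other obstruction arises.

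**Lemma IV.4.** *If $\omega_1<\omega_0$, then*

$$F(\omega)\triangleq\alpha-\Psi(\omega)-\ell D(\omega\|\omega_1)$$

*is positive on $(0,\omega_1]$.*

*Proof.* Let $\rho=1-2\delta$, so that $\omega_0=(1-\rho^2)/2$. We have $\Psi(0)=0$, $\Psi(\omega_0)=\alpha$, and

$$\Psi'(\omega)=\frac12\log\frac{(1-\omega)^2-\rho^2}{\omega^2}>0\qquad(0<\omega<\omega_0).$$

Hence $F(0)=\alpha-\ell\beta=0$, $F(\omega_1)>0$ and $F'(\omega_1)<0$. Differentiating again,

$$(\ln2)\,\omega(1-\omega)F''(\omega)=1-\ell+\frac{\rho^2\omega}{(1-\omega)^2-\rho^2}.$$

The right side is increasing and is negative near zero. So for some $\omega_c\in(0,\omega_1]$, the function $F$ is concave on $[0,\omega_c]$ and convex on $[\omega_c,\omega_1]$. On the second interval $F'\le F'(\omega_1)<0$, so $F\ge F(\omega_1)>0$ there. For $0<\omega\le\omega_c$, concavity gives $F(\omega)\ge(\omega/\omega_c)F(\omega_c)>0$. □

*Proof of Thm. 3, part 1.* By continuity, $F>0$ on $(0,\omega_2]$ for some $\omega_2\in(\omega_1,\omega_0)$. Take $C$ from Lemma IV.2, and let $|S|=2^m$. By (1) and the uniform shift $\mathbf b$, it suffices to show

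$$\sum_{w\ge1}N_w\,r(w)\le(1+o(1))\,2^{-m}|S|(|S|-1).\tag{6}$$

*Case I: $w\le\beta^2n/100$.* Since $N_w\le|S|\binom nw$, these terms total $o(|S|)$ by Lemma IV.2.

*Case II: $\beta^2n/100<w<\omega_2n$.* Lemmas IV.2 and IV.3 give $N_w\,r(w)\le|S|\,2^{-nF(w/n)+o(n)}$. On this range $F$ is bounded below by a positive constant, so these terms also total $o(|S|)$.

*Case III: $w\ge\omega_2n$.* By Lemma IV.2, these terms total at most $(1+o(1))2^{-m}|S|(|S|-1)$.

All error terms are uniform in $S$, and $2^{-m}|S|(|S|-1)=|S|-1$. This proves (6). □

## V. Distance Distribution and Variable Degree

For a linear ensemble, the criterion of [1] bounds the WAU parameter by

$$\epsilon_{\rm pack}(q)\triangleq\max_{\substack{T\subseteq\mathbb F_2^n\setminus\{\mathbf 0\}\\|T|=q-1}}\ \frac1{q-1}\sum_{\boldsymbol\tau\in T}\mathbb P(\mathbf A\boldsymbol\tau=\mathbf 0).$$

When the summand depends only on the weight, this is the quantity that [1, Thm. 1] computes from the average distance distribution. It was observed in [8] that this bound is pessimistic. The next theorem measures the loss in terms of variable degree.

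**Theorem 4.**

1) *If $\ell>\alpha/H_\infty$, there is a constant $C$ such that $\mathcal L(\ell,\lfloor n/(C\log n)\rfloor)$ has $\epsilon_{\rm pack}(2^m)\le(1+o(1))2^{-m}$.*

2) *If $\ell<\alpha/H_\infty$, there is $\kappa>0$ such that, for large $n$, every family with uniform coefficients, variable degree at most $\ell$ and arity at most $\kappa n$ has $\epsilon_{\rm pack}(q)\ge2^{-m+\kappa n}$ for all $2\le q\le2^{m+\kappa n}$.*

*Proof.* In part 1, the hypothesis says that $\omega_1<\delta$, and it forces $\ell\ge2$. The function

$$\alpha-H(\omega)-\ell D(\omega\|\omega_1)$$

is concave, vanishes at $0$, and is positive at $\omega_1$. It is therefore positive on $(0,\omega_2]$ for some $\omega_2\in(\omega_1,1)$. The first two parts of Lemma IV.2 now give $\sum_{1\le w<\omega_2n}\binom nw r(w)=o(1)$. By the third part, every other nonzero vector contributes at most $(1+o(1))2^{-m}$ to the sum defining $\epsilon_{\rm pack}$. This proves part 1.

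For part 2, choose $\xi>0$ with $\delta+3\xi<1/2$ and

$$G\triangleq-\log(1-\delta-3\xi)<\alpha/\ell.$$

Choose $\kappa\in(0,\xi)$ satisfying (5) for this $G$. Take $N$, the sphere $S$, and the sets $U$ and $I$ as in Sec. IV. The sets $U$ and $I$ do not depend on the coefficients. For $X$ uniform on $S$, we have $\mathbb P(X_I=\mathbf 0)\ge2^{-GN}$. By (1) and (5),

$$\mathbb P(\mathbf AX=\mathbf 0)\ge2^{-m+m(N-\kappa n)/(\ell n)-GN}\ge2^{-m+\kappa n}$$

for large $n$. The sphere consists of at least $q$ nonzero vectors, so $\epsilon_{\rm pack}(q)$ is at least this average. □

**Remark V.1.** We do not prove part 2 for arbitrary coefficients. However, a linear ensemble with $\ell<\alpha/H_\infty$, arity $o(n)$ and $\epsilon_{\rm pack}(2^m)\le2^{-m+o(n)}$ would beat the binary Gilbert–Varshamov bound, by a shortening argument as in [17].

Indeed, some code in the ensemble would have only $2^{o(n)}$ nonzero words of weight below $\delta n-o(n)$, and $o(n)$ further checks remove them. Shortening on $I$ leaves length $(1-\xi)n+O(1)$ and redundancy at most $(\alpha-\xi\alpha/\ell)n+o(n)$. For small $\xi$, this is below the Gilbert–Varshamov redundancy, whose leading term is

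$$(1-\xi)H\Big(\frac\delta{1-\xi}\Big)n=\big(\alpha-\xi H_\infty+O(\xi^2)\big)n.$$

## Appendix A: Proofs

### A. Proof of Proposition II.1

The fraction of buckets missed by $S$ is at most $d_{\rm TV}(h(X),\mathrm{Unif})$. Thus a set of size at least $2^{m+4}$ is hit with probability at least $3/4$. A set of size at most $2^{m-2}$ is hit with probability at most $1/4$.

Sort the values of $\phi$ as $\phi_1\ge\phi_2\ge\cdots$, and let $Z$ be their sum. Let $M_0=\phi_1$. For $1\le m\le n-4$, let $M_m$ be the median of $O(\log n)$ independent bucket maxima, counting an empty bucket as zero. By Hoeffding's inequality, with probability at least $1-1/n$, all of them satisfy

$$\phi_{2^{m+4}}\le M_m\le\phi_{\lceil2^{m-2}\rceil}.$$

Output $\hat Z=\sum_{m=0}^{n-4}2^mM_m$. The sum $\Sigma=\sum_{i=0}^n2^i\phi_{2^i}$ lies in $[Z,2Z]$. Hence

$$\hat Z\le3\phi_1+4\Sigma\le11Z,\qquad Z\le\Sigma\le31M_0+16\sum_{m\ge1}2^mM_m\le31\hat Z.\qquad\square$$

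### B. Proof of Theorem 2

Fix $h$. The sets $I_v$ are disjoint and have size at most $n/2$. So we can split the variables into two sides, each of size between $n/4$ and $3n/4$, without splitting any $I_v$. Let $m_1$ and $m_2$ be the total widths on the two sides, with $m_1+m_2=m$.

Choose $k=m+c$ free coordinates uniformly at random, and set the others to zero. Call this subcube $S$, and let $f$ be the number of free coordinates on the first side. The fraction of buckets that $S$ meets is at most

$$\min\{1,2^{f-m_1}\}\cdot\min\{1,2^{m_1+c-f}\}.$$

The sum of this expression over all integers $f$ is $c+3$.

If the first side has $n_1$ variables and $p=k/n$, then

$$\mathbb P(f=j)=\frac{\mathbb P(\mathrm{Bin}(n_1,p)=j)\ \mathbb P(\mathrm{Bin}(n-n_1,p)=k-j)}{\mathbb P(\mathrm{Bin}(n,p)=k)}.$$

By Stirling's formula, this is $O_\alpha(n^{-1/2})$ uniformly in $j$. The expected fraction of buckets met is therefore $O_\alpha((c+1)/\sqrt n)$ for every $h$. Averaging over $h$ shows that some fixed subcube obeys the same bound. □

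### C. Proof of Lemma III.1

Write $P_j(\mathbf x)=2^{-\lambda_j(\mathbf x)}$. Since $\prod_jP_j(\mathbf x)=1/|S|$, the first expectation equals

$$\sum_{\mathbf z}\mathbb P(X_I=\mathbf z)\sum_{\mathbf x\in S:\ \mathbf x_I=\mathbf z}\ \prod_{j\notin I}P_j(\mathbf x).$$

For fixed $\mathbf z$, generate a string from left to right. Copy $\mathbf z$ on $I$, and sample each other coordinate from the conditional law of $X$ given the current prefix. Abort if the prefix has probability zero. The product above is the probability that this process outputs $\mathbf x$. Each inner sum is thus at most one, which proves the first bound.

For the second bound, condition on the first $j-1$ coordinates. Since $L>1$, at most one value of $x_j$ has $e_j>0$, and its conditional probability is some $\theta<2^{-L}$. That value contributes $\sqrt\theta\,2^{-L/2}\le2^{-L}$ to the conditional expectation of $2^{e_j/2}$. This expectation is therefore at most $1+2^{-L}$. Iterating over $j\in I$ proves the claim. □

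### D. Proof of Lemma IV.2

Let $B=n/g\ge C\log n$. Every constraint satisfies

$$m_v\ge\beta B-2,\qquad\big|m_v-\beta|I_v|\big|\le3.$$

By independence, $r(w)=\prod_ir_i(w)$, where $r_i(w)$ is the probability that the linear part of layer $i$ vanishes on a fixed vector of weight $w$. Let $W_i$ be the total width of that layer, so that $\sum_iW_i=m$.

*Part 1.* The support of the vector lies in $s$ specified blocks with probability at most $(2sB/n)^w$. Summing over the set of blocks that it meets,

$$r_i(w)\le\sum_{s\ge1}\big(4g\,2^{-\beta B}\big)^s(2sB/n)^w.$$

For large $C$, we have $4g\,2^{-\beta B}\le n^{-1}e^{-\beta B/2}$. Applying $y^we^{-y}\le w^w$ with $y=\beta sB/2$ gives

$$r_i(w)\le\frac2n\Big(\frac{4w}{\beta n}\Big)^w.$$

Use this bound for two layers, and $r_i(w)\le1$ for the others. For $1\le w\le\beta^2n/100$,

$$\binom nw r(w)\le\frac4{n^2}\Big(\frac{16e\,w}{\beta^2n}\Big)^w\le\frac4{n^2}\,2^{-w}.$$

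*Part 2.* Let $Y$ have independent Bernoulli$(\omega_1)$ coordinates. It vanishes on $I_v$ with probability $2^{-\beta|I_v|}$. Hence the linear part of layer $i$ vanishes on $Y$ with probability at most

$$\prod_{v\text{ in layer }i}\big(2^{-m_v}+2^{-\beta|I_v|}\big)\le9^g\,2^{-W_i}.$$

The vector $Y$ has weight $w$ with probability at least $2^{-nD(w/n\|\omega_1)}/(n+1)$. Therefore

$$r_i(w)\le(n+1)\,9^g\,2^{-W_i+nD(w/n\|\omega_1)}.$$

Multiply over the layers and use $g=o(n)$.

*Part 3.* A specified set $U$ of blocks in one layer avoids the support with probability at most $(1-w/n)^{|I_U|}$. Summing over $U$,

$$r_i(w)\le2^{-W_i}\prod_{v\text{ in layer }i}\Big(1+2^{m_v}(1-w/n)^{|I_v|}\Big).$$

For $w\ge\omega_2n$ and large $C$,

$$2^{m_v}(1-w/n)^{|I_v|}\le8\Big(\frac{1-\omega_2}{1-\omega_1}\Big)^{|I_v|}\le\frac8{n^2}.$$

There are $\ell g=o(n)$ factors in all, so $r(w)\le(1+o(1))2^{-m}$. □

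## Appendix B: Auxiliary Lemma

**Lemma B.1.** *Let $J\subseteq[n]$ be random, with $\mathbb P(T\subseteq J)\le p^{|T|}$ for all $T$, where $p\in[0,1]$. Let $c_j\in[0,L]$, and put $\mu=p\,c([n])$ and $\mu'=(1-p)\,c([n])$. Then*

$$\mathbb P\big(c(J)\ge y\big)\le\exp\Big(-\frac{(y-\mu)^2}{2Ly}\Big)\qquad(y>\mu),$$

$$\mathbb P\big(c([n]\setminus J)\le y\big)\le\exp\Big(-\frac{(\mu'-y)^2}{2L\mu'}\Big)\qquad(0\le y<\mu').$$

*Proof.* For $\theta\ge0$,

$$\mathbb E\,e^{\theta c(J)}=\sum_T\mathbb P(T\subseteq J)\prod_{j\in T}\big(e^{\theta c_j}-1\big)\le\prod_j\big(1-p+p\,e^{\theta c_j}\big).$$

The right side is the moment generating function when each $j$ joins $J$ independently with probability $p$. Both events in the statement are upper tails of $c(J)$. The standard Chernoff bounds for sums of independent variables in $[0,L]$ use only this function, so they apply here and give the two inequalities. □
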